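# The price of not knowing the weather in a photobioreactor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much biomass an outdoor photobioreactor must lose because future sunlight is unknown. The model is the scalar, nutrient-replete one of Grognard, Akhmetzhanov, Masci and Bernard, with Beer–Lambert attenuation coefficient $a$, Monod light response and respiration rate $\rho$. The light is any measurable signal with a known upper bound.

We construct an explicit dilution feedback that measures only the biomass and never exceeds the maximal growth rate. Under every weather, its long term productivity per unit area is within $C\rho/a$ of that of an operator who knows the whole future. The constant $C$ is explicit and depends only on the ratio of peak light to half-saturation light.

This constant is optimal in the limit of weak respiration: in the worst case, which includes long dark spells, no controller improves on it, even with a perfect forecast of horizon $o(1/\rho)$. If dilution is unbounded, forecasts much longer than $1/\rho$ reduce the loss to $o(\rho)$.

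## 1 Introduction

Microalgae grown for energy or CO$_2$ fixation depend on sunlight, and their operator has to decide when to harvest. A thin culture lets light escape, while a dense one loses biomass by respiration. Harvested biomass cannot be put back, so the right decision depends on light that has not yet arrived.

Grognard, Akhmetzhanov, Masci and Bernard [1] studied this problem with Pontryagin's principle, after replacing sunlight by a known periodic step and simplifying the growth law. Their analysis was extended to concave growth laws in [2], for the same light signal. Later works regulate the outgoing light, the attenuation or the biomass [3, 4, 5], or feed weather forecasts to a numerical optimizer [6, 7]. Where variable light is considered in these works, performance is assessed by simulation or experiment.

In resource management, optimal policies are known for given random environments [8] and for the worst-case return [9]. Walters and Parma [10] observed numerically that simple harvest rules come close to perfect foresight. We know of no photobioreactor controller that has been proved near-optimal for all light signals, and of no lower bound on the loss that a controller must accept.

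Our aim is to obtain both, with matching constants, for the Beer–Lambert growth law of [1] before its simplification. The criterion is the *regret*: the productivity lost with respect to the best control for the weather that actually occurs. The upper bound rests on a substitute for the adjoint variable that depends only on the current biomass. The general methods come from online algorithms: potential functions [11], dual solutions built online [12], and lower bounds through random inputs [13].

Section 2 presents the model. Section 3 derives the feedback, bounds its regret, shows that the bound is asymptotically optimal, and treats long forecasts. Section 4 considers other growth laws and numerical values.

## 2 A photobioreactor model with unknown light

Consider a well-mixed reactor of depth $L$ with biomass concentration $X$ and nutrients in excess. Let $x=aLX$ be its optical depth, and let $i(t)=I_0(t)/K_I$ be the incident light divided by the half-saturation constant. Equation (4) of [1] becomes

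$$
\dot x=f(i(t),x)-\rho x-Dx,\qquad f(i,x)=J(i)-J(ie^{-x}),\qquad J(i)=\nu\ln(1+i). \tag{1}
$$

Here $\nu$ is the maximal growth rate, $\rho>0$ the respiration rate and $D$ the dilution rate. Time is counted in days and $x(0)=x_0>0$ is fixed. Since $\partial_xf=\nu i/(i+e^x)$, the function $f(i,\cdot)$ is nondecreasing and concave, with $0\le f\le\nu x$.

A *weather* is any measurable function $i:[0,\infty)\to[0,\Lambda]$, where $\Lambda>0$ is known. A *control* is any locally integrable $D\ge0$. All trajectories are positive and bounded by $\max\{x_0,J(\Lambda)/\rho\}$.

The harvest is $Y_t=\int_0^tDx$, which corresponds to a biomass $Y_t/a$ per unit area. Integrating (1) gives

$$
Y_t=\int_0^tJ(i)-\int_0^t\big[J(ie^{-x})+\rho x\big]+x_0-x(t). \tag{2}
$$

The first integral does not depend on the control. We call the second one the *loss*. It consists of unabsorbed light and respiration.

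A *controller with horizon* $\tau\ge0$ assigns a control to each weather, in such a way that $D$ on $[0,t]$ depends only on the weather on $[0,t+\tau]$. It may also use an independent random seed. Let $V_t$ be the supremum of $Y_t$ over all controls, for the given weather. The regret of a controller on this weather, and the minimax regret, are

$$
\mathrm{Reg}=\limsup_{t\to\infty}\frac{V_t-Y_t}{t},
\qquad
R(\rho,\tau)=\inf_{\text{controllers}}\ \sup_{\text{weathers}}\ \mathbb E\,\mathrm{Reg}.
$$

## 3 Productivity optimization

### 3.1 From constant light to a feedback

The simplified model of [1] is

$$
\dot y=\frac{\mu y}{1+y}-ry-uy,\qquad 0\le u\le1. \tag{3}
$$

For constant $\mu\in(r,(r+1)^2/r]$, the best equilibrium is found there to be $y_\sigma=\sqrt{\mu/r}-1$, with $u_\sigma=\sqrt{\mu r}-r$. Our starting point is that these formulas give $u_\sigma=ry_\sigma$. One feedback, which ignores the light, therefore passes through the optimal equilibria of all these light levels.

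In model (1), a dense culture satisfies $J(ie^{-x})\approx\beta(i)J(i)e^{-x}$, where

$$
\beta(i)=\frac{i}{\ln(1+i)}
$$

increases from $\beta(0^+)=1$. At the best equilibrium, the total removal rate $\rho x+Dx$ is then about $\rho e^x/\beta(i)$. Since the next value of $\beta$ is unknown, we replace $1/\beta$ by a constant $k$. Set

$$
B=\frac{\Lambda}{\ln(1+\Lambda)},\qquad k=\frac{\ln B}{B-1},\qquad C=k-\ln k. \tag{4}
$$

Then $1/B<k<1$. We will repeatedly use the function

$$
\Psi(\theta)=\theta-1-\ln\theta=\max_{z\in\mathbb R}\big[\theta(1-e^{-z})-z\big]. \tag{5}
$$

Because $kB-k=\ln B$, our choice of $k$ balances the dimmest light against the brightest:

$$
\Psi(k)=\Psi(kB)=C-1. \tag{6}
$$

The proposed feedback is

$$
D^*(x)=\min\Big\{\nu,\ \rho\,\frac{m(x)-x}{x}\Big\},\qquad m(x)=\max\{x,\ k(e^x-1)\}. \tag{7}
$$

The function $x/(e^x-1)$ decreases and equals $k$ at $x=\ln B$. Hence $m(x)=x$, and the reactor is closed, exactly when $x\le\ln B$.

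### 3.2 Productivity optimization under arbitrary weather

**Theorem 1.** *In model (1), there is a constant $K$, depending only on $\nu,\rho,\Lambda,x_0$, such that the feedback (7) satisfies*

$$
Y_t\ \ge\ V_t-C\rho\,t-K
$$

*for every weather with values in $[0,\Lambda]$ and every $t\ge0$. In particular, $R(\rho,\tau)\le C\rho$ for all $\rho>0$ and $\tau\ge0$.*

The feedback respects any pump limit $D_{\max}\ge\nu$, while its competitor has no such limit.

#### 3.2.1 A causal bound on the optimal harvest

We first show how one feedback trajectory can bound the harvest of every other trajectory. The growth term and the function $m$ are left general, for use in Section 4.

**Lemma 1.** *Let $g(t,x)\ge0$, let $m>0$ be continuous, and let $x(t)\in(0,\bar x]$ solve $\dot x=g(t,x)-\rho m(x)$. Let $\sigma,P\ge0$ be piecewise continuous on $(0,\infty)$, with $\sigma m\le1$ and $\int_1^\infty\sigma<\infty$. Suppose that*

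$$
m(x)\,g(t,y)\le\big[\sigma(x)m(x)\,y+P(x)\big]\,g(t,x)\qquad\text{for all }t\text{ and all }x,y>0. \tag{8}
$$

*Put $\lambda(x)=\exp\int_x^\infty\sigma$. Then every positive solution of $\dot y=g(t,y)-\rho y-h$ with $h\ge0$ satisfies*

$$
\int_0^th\ \le\ \rho\int_0^t\lambda(x)P(x)+W(x(0),y(0)),
\qquad
W(x,y)=\lambda(x)y+\int_x^{\bar x}\frac{\lambda P}{m}.
$$

*Proof.* We have $\lambda\ge1$, $\lambda'=-\sigma\lambda$ and $W\ge0$. For almost every $t$,

$$
\begin{aligned}
\dot W&=\lambda\big[g(t,y)-\rho y-h\big]-\lambda\big(\sigma y+P/m\big)\big[g(t,x)-\rho m\big]\\
&=\lambda\big[g(t,y)-(\sigma y+P/m)g(t,x)\big]-\rho\lambda y(1-\sigma m)-\lambda h+\rho\lambda P\\
&\le-h+\rho\lambda P .
\end{aligned}
$$

Jumps of $\sigma$ or $P$ do not affect this computation, because $\dot x=0$ almost everywhere on each level set of $x$. Integration gives the result. ∎

#### 3.2.2 Application to Beer–Lambert growth

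Take $m$ from (7), $\sigma=1/m$, and

$$
P(x)=\Psi(ke^x)\quad(x\ge\ln B),\qquad P(x)=\frac{x}{\ln B}\,\Psi(kB)\quad(x\le\ln B).
$$

**Lemma 2.** *For all $i\in[0,\Lambda]$ and $x,y>0$,*

$$
m(x)f(i,y)\le\big[y+P(x)\big]f(i,x)
\qquad\text{and}\qquad
\lambda(x)P(x)\le m(x)-x+C .
$$

*Proof.* The first inequality is trivial for $i=0$, so let $i>0$. The function $\gamma(v)=J(iv)/J(i)$ is increasing and concave on $[0,1]$, with $\gamma(0)=0$ and $\gamma(1)=1$. We claim that

$$
\frac{\gamma(v)}{1-\gamma(v)}\le B\,\frac{v}{1-v}\qquad(0<v<1). \tag{9}
$$

Indeed, $1/\ln(1+s)-1/s$ is nonincreasing in $s>0$, since $\ln(1+s)\le s/\sqrt{1+s}$. Comparing $s=iv$ with $s=i$ and multiplying by $\ln(1+i)$ gives

$$
\frac1{\gamma(v)}\ge1+\frac{1-v}{\beta(i)v}.
$$

As $\beta(i)\le B$, this proves (9).

Write $v=e^{-x}$, $w=e^{-y}$ and

$$
\psi=\frac{f(i,y)}{f(i,x)}=\frac{1-\gamma(w)}{1-\gamma(v)}.
$$

If $y\le x$, then $\gamma(w)$ lies above the chord of $\gamma$ over $[v,1]$. Therefore

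$$
\psi\le\frac{1-e^{-y}}{1-e^{-x}}=1+\frac{1-e^{x-y}}{e^x-1}. \tag{10}
$$

If $y\ge x$, then $\gamma(w)\ge(w/v)\gamma(v)$. Together with (9), this gives

$$
\psi\le1+\Big(1-\frac wv\Big)\frac{\gamma(v)}{1-\gamma(v)}\le1+B\,\frac{1-e^{x-y}}{e^x-1}. \tag{11}
$$

**Open reactor, $x\ge\ln B$.** Here $m=k(e^x-1)$. Take $\theta=k$ in case (10) and $\theta=kB$ in case (11). By (5) and (6),

$$
m\psi-y\le m-x+\big[\theta(1-e^{-(y-x)})-(y-x)\big]\le m-x+C-1=P(x).
$$

This is the first inequality. For the second, integration of $1/m$ gives $\lambda(x)=(1-e^{-x})^{-1/k}$. Bernoulli's inequality yields $1/\lambda\ge1-e^{-x}/k>0$, that is,

$$
\lambda(x)-1\le\frac1{ke^x-1}. \tag{12}
$$

Since $0\le P(x)\le ke^x-1$, we obtain $\lambda P\le P+1=m-x+C$.

**Closed reactor, $x\le\ln B$.** Here $m=x$. If $y\ge x$, concavity of $f(i,\cdot)$ gives $x\psi\le y$, which suffices.

Now let $y=sx$ with $0<s<1$. The ratio $(1-e^{-sx})/(1-e^{-x})$ is nondecreasing in $x$, because its logarithmic derivative is

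$$
\frac1x\Big[\frac{sx}{e^{sx}-1}-\frac{x}{e^x-1}\Big]\ge0 .
$$

Using (10), the identity $\ln B/(1-B^{-1})=kB$, and (5), we find

$$
x\psi-y\le x\Big[\frac{1-B^{-s}}{1-B^{-1}}-s\Big]
=\frac{x}{\ln B}\big[kB(1-e^{-s\ln B})-s\ln B\big]\le P(x).
$$

Finally, $\lambda$ is proportional to $1/x$ on this interval and $P$ is proportional to $x$. So $\lambda P$ equals its value at $\ln B$, which is at most $C$ by the previous case. ∎

*Proof of Theorem 1.* Let $\bar x$ solve $\rho(m(\bar x)-\bar x)=\nu\bar x$. Under (7), we have $\dot x\le-\rho x$ whenever $x\ge\bar x$. The trajectory therefore enters $(0,\bar x]$, at the point $\min\{x_0,\bar x\}$, within a time bounded independently of the weather. It then stays there. By (2), any control harvests a bounded amount before this time.

Afterwards $\dot x=f(i,x)-\rho m(x)$, and the feedback harvests at rate $\rho(m(x)-x)$. By Lemmas 1 and 2, any other control harvests at most

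$$
\int\big[\rho(m(x)-x)+C\rho\big]
$$

plus a constant that is independent of the weather, the control and $t$. ∎

### 3.3 Optimality of the feedback

The feedback (7) uses no light sensor, memory or forecast. We now show that none of these improves the worst case when respiration is weak.

Fix a day length $\bar T\in(0,1]$. A *day of intensity $i$* has light $i$ for a time $\bar T$, followed by darkness for a time $1-\bar T$, as in [1].

**Theorem 2.** *In model (1), fix $\nu,\Lambda,x_0,\bar T$ and $\varepsilon>0$. If $\rho(1+\tau)$ is small enough, there is a random weather, made of days with intensities in $[0,\Lambda]$, on which every controller with horizon $\tau$ has*

$$
\mathbb E\,\mathrm{Reg}\ge(C-\varepsilon)\rho .
$$

*The controller may know the law of this weather and use unbounded dilution. Consequently, with Theorem 1,*

$$
\frac{R(\rho,\tau)}{\rho}\longrightarrow C\qquad\text{as }\rho(1+\tau)\to0 .
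$$

*Proof.* We choose parameters in the following order:

- a small $\delta\in(0,1)$, a large integer $M$, and a small intensity $i_1\in(0,\Lambda)$;
- a small $\eta\le1/(2M)$;
- a large integer $d$.

The notation $o(1)$ refers to $\rho(1+\tau)\to0$ with these parameters fixed. Put $\Delta=\lceil\eta/\rho\rceil$. Then $\eta':=\rho(\Delta-\tau)=\eta+o(1)$, so we may assume $\tau<\Delta$.

**The weather.** After an initial run of days of intensity $\Lambda$, the weather is a sequence of independent, identically distributed episodes. An episode has $n\Delta$ dark days, followed by $d$ days of intensity $\iota$. The variables $n\in\{1,\dots,M\}$ and $\iota\in\{i_1,\Lambda\}$ are independent, with

$$
\mathbb P(n\ge j)=\frac1j\quad(1\le j\le M),\qquad \mathbb P(\iota=\Lambda)=\frac{1/k-1}{B-1}.
$$

Thus $\mathbb P(n=j)\ge1/(j(j+1))$ and $\mathbb En=H:=\sum_{j\le M}1/j$.

Let $b=\beta(\iota)$. As $i_1\to0$, we have $\mathbb Eb\to1/k$ and $\mathbb E\ln b\to1-k$. Hence

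$$
1+\ln\mathbb Eb-\mathbb E\ln b\longrightarrow C. \tag{13}
$$

The limiting law of $b$ is the extremal one in Specht's reverse arithmetic–geometric mean inequality [14].

**Loss of an arbitrary controller.** Suppose that the dark spell ends with biomass $x_e$, and put $w=\min\{e^{-x_e},\delta/\Lambda\}$. Let $Q(t)$ be the integral of $J(i)$ since that time. During the next $d$ days, $e^{-x(t)}\ge we^{-Q(t)}$, whatever the control.

For $v\le\delta/\Lambda$, we have $J(\iota v)\ge(1-\delta)\,bJ(\iota)\,v$. Choose $d$ so large that $e^{-d\bar TJ(i_1)}\le\delta$. The loss over these $d$ days is then at least

$$
(1-\delta)\,bw\int e^{-Q}\,dQ\ \ge\ (1-\delta)^2\,b\,\min\{e^{-x_e},\delta/\Lambda\}. \tag{14}
$$

Condition on the earlier episodes and on the controller's seed, and count time from the start of the episode. On the event $n\ge j$, the controller sees only darkness in this episode before time $j\Delta-\tau$. Its biomass $x_j$ at that time is therefore the same for all $n\ge j$ and both values of $\iota$.

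Biomass cannot increase in the dark. Thus, if $n\ge j$, respiration on $[(j-1)\Delta,\,j\Delta-\tau]$ costs at least $\eta'x_j$. If $n=j$, we also have $x_e\le x_j$. By (14), the conditional expected loss over the episode is at least

$$
\sum_{j=1}^M\frac{\eta'}j\Big[x_j+c_j\min\{e^{-x_j},\delta/\Lambda\}\Big],
\qquad c_j=\frac{(1-\delta)^2\,\mathbb Eb}{(j+1)\eta'} .
$$

Each bracket is at least $\min\{1+\ln c_j,\ c_j\delta/\Lambda\}$. When $\eta$ is small, every $c_j$ is large and this minimum is $1+\ln c_j$. The loss $\ell$ over an episode therefore satisfies

$$
\mathbb E\ell\ \ge\ \eta\sum_{j=1}^M\frac1j\Big[1+\ln\frac{(1-\delta)^2\,\mathbb Eb}{(j+1)\eta}\Big]-o(1), \tag{15}
$$

uniformly over controllers and episodes.

**Loss of an informed operator.** An operator who knows $(n,\iota)$ aims to end the dark spell at the level

$$
y_*=\ln\frac{b}{n\eta}>0 .
$$

It dilutes at rate $\nu$ at the start of the episode, for just long enough to achieve this, and then closes the reactor until the next episode. We check that this is feasible and estimate its loss. Let $A=2e^{M\eta}\ln(B/\eta)$.

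Consider first the $d$ lit days, starting from $y_*$, with $\rho=0$. Since $J(\iota v)\le bJ(\iota)v$, we have

$$
\dot y\ge(1-n\eta)J(i)\ge J(i)/2 .
$$

For $d$ large, the final biomass exceeds $A$. The loss is at most

$$
\frac1{1-n\eta}\int_{y_*}^\infty be^{-y}\,dy=\frac{n\eta}{1-n\eta}.
$$

There are finitely many pairs $(n,\iota)$, and $d$ is fixed. By continuous dependence on $\rho$, the final biomass still exceeds $A$ for small $\rho$, and the loss changes by $o(1)$. In the same way, a long enough initial run, of length independent of $\rho$, brings the closed reactor above $A$.

Each episode thus starts with biomass above $A$ and below a bound independent of $\rho$. Since $Ae^{-\rho n\Delta}>y_*$ for small $\rho$, the target is reachable, with a dilution time bounded independently of $\rho$. Respiration during the dark spell costs $y_*(e^{n\eta}-1)+o(1)$. Adding the two losses, the informed loss $\ell_*$ satisfies

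$$
\mathbb E\ell_*\le\eta\Big[H\big(1+\mathbb E\ln b-\ln\eta\big)-\mathbb E(n\ln n)\Big]+O\big(\eta^2\ln(1/\eta)\big)+o(1). \tag{16}
$$

The implied constant depends only on $M$ and $B$.

**Comparison.** For $j\ge2$, we have $j\ln j-(j-1)\ln(j-1)\ge1+\ln(j-1)$. Summation by parts then gives

$$
\mathbb E(n\ln n)-\sum_{j=1}^M\frac{\ln(j+1)}j
\ \ge\ H-1-\ln2-\sum_{j\ge2}\frac1j\ln\frac{j+1}{j-1}\ \ge\ H-4,
$$

because the last sum is at most $\sum_{j\ge2}2/(j(j-1))=2$.

The mean length of an episode is $S=H\Delta+d$, so $\rho S=H\eta+o(1)$. Subtracting (16) from (15), we obtain

$$
\frac{\mathbb E(\ell-\ell_*)}{\rho S}\ \ge\ 1+\ln\mathbb Eb-\mathbb E\ln b+2\ln(1-\delta)-\frac4H-O\big(\eta\ln(1/\eta)\big)-o(1).
$$

By (13), the parameters can be chosen, in the stated order, so that the right side is at least $C-\varepsilon$.

Let $t_N$ be the end of episode $N$, and let $Z_N$ be the average of $\ell-\ell_*$ over the first $N$ episodes. For fixed $\rho$, the $Z_N$ are uniformly bounded, and $t_N/N\to S$ almost surely. By (2), $\mathrm{Reg}\ge\limsup Z_N/S$ almost surely. The reverse Fatou lemma gives $\mathbb E\,\mathrm{Reg}\ge(C-\varepsilon)\rho$.

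A supremum over weathers is at least an average over them, so $R(\rho,\tau)\ge(C-\varepsilon)\rho$. ∎

The proof explains the two terms of $C=1+\Psi(k)$. The first is the price of not knowing when the light will return. The second is the price of not knowing how strong it will be.

### 3.4 Productivity optimization with long forecasts

The condition $\rho\tau\to0$ cannot be dropped from Theorem 2.

**Theorem 3.** *In model (1), with no upper bound on the dilution rate, $R(\rho,\tau)\le B/\tau$ for all $\rho,\tau>0$. Hence $R(\rho,\tau)/\rho\to0$ as $\rho\tau\to\infty$.*

*Proof.* Let $U$ be a primitive of $J(\Lambda)/f(\Lambda,x)$. It has three properties.

1. $U'\ge1$, and $x(U'(x)-1)\le Bx/(e^x-1)\le B$ by (9).
2. $xU'(x)$ is nondecreasing, by concavity of $f(\Lambda,\cdot)$.
3. $U'(x)f(i,x)$ is nonincreasing in $x$ for $i\le\Lambda$. Indeed, $\partial_xf(i,x)/\partial_xf(\Lambda,x)$ is nonincreasing, and so is the ratio of the integrals from $0$.

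Divide time into blocks of length $\tau$. For block $n$, let $G_n(x)$ be the supremum, over controls starting from $x$, of the harvest plus $U(\text{final biomass})$. At the start of the block, the controller knows the light throughout it. It chooses a control within $2^{-n}$ of this supremum.

We claim that

$$
z-x\le G_n(z)-G_n(x)\le U(z)-U(x)\qquad(z\ge x). \tag{17}
$$

For the left inequality, add $(z-x)(1-t/s)_+$ to a trajectory starting from $x$, where $t$ is the time in the block and $s$ is small. Since $f$ is nondecreasing in the biomass, the result is an admissible trajectory from $z$. It has the same endpoint and an extra harvest of at least $(z-x)(1-\rho s)$. Let $s\to0$.

For the right inequality, take a trajectory $z(t)$ from $z$ with harvest rate $h$. Starting from $x$, keep the reactor closed until $x(t)$ meets $z(t)$, and follow $z(t)$ afterwards. Before they meet, properties 1–3 give

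$$
h+\frac d{dt}\big[U(z(t))-U(x(t))\big]\le0 .
$$

Integrating up to the meeting time, or to the end of the block, proves (17).

Now let $x(t)$ be the controller's trajectory and $y(t)$ any competing one. For $0<\alpha<1$, put $z=(1-\alpha)y+\alpha x$. By concavity of $f$, the trajectory $z$ is admissible, and its harvest is at least the same convex combination of the two harvests.

Let $x_n,z_n$ be the values at the start of block $n$, and put $E_n=U(z_n)-U(x_n)$. Since $z_n\ge\alpha x_n$, property 1 shows that $E_n$ is bounded below. With (17), it also gives

$$
G_n(z_n)-G_n(x_n)\le E_n+B\ln(1/\alpha).
$$

On block $n$, the harvest of $z$ therefore exceeds that of $x$ by at most

$$
E_n-E_{n+1}+B\ln(1/\alpha)+2^{-n}.
$$

These estimates are uniform in $y$, and the harvest in one block is bounded. Summing yields $(1-\alpha)\,\mathrm{Reg}\le B\ln(1/\alpha)/\tau$. Let $\alpha\to1$. ∎

## 4 Other growth laws and parameter values

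### 4.1 General light responses

Let $p$ be a $C^1$ light response with $p(0)=0$ and $p>0$ on $(0,\Lambda]$, such that $p(i)/i$ is nonincreasing. This includes the Haldane law for photoinhibition. The model is (1) with $J(i)=\int_0^ip(s)\,ds/s$.

**Proposition 1.** *Take any $B>1$ with $B\ge p'(0)\Lambda/p(\Lambda)$. Define $k$ and $C$ from this $B$ as in (4), and use (7) with $\nu=\max p$. Under every weather, the regret is at most $6B\rho$. If $p$ is nondecreasing, it is at most $C\rho$.*

*Proof.* The function $J$ is concave, with $J(iv)\le p'(0)iv$ and $J(i)-J(iv)\ge p(i)(1-v)$. Hence (9)–(11) hold. Also $\partial_xf=p(ie^{-x})\le\nu$. If $p$ is nondecreasing, then $f(i,\cdot)$ is concave and the proof of Theorem 1 applies unchanged.

In general, put $x_1=\max\{\ln B,\ln(2/k)\}$. For $x\ge x_1$, keep $\sigma$ and $P$ as before. The open reactor case of Lemma 2 did not use concavity in $x$, so it still applies.

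For $x<x_1$, take $\sigma=0$ and

$$
P=m\Big(1+\frac{B}{e^x-1}\Big).
$$

Then (8) follows from $\psi\le1/(1-\gamma(v))$ and (9). On this interval $\lambda=\lambda(x_1)\le2$ by (12). Moreover $m\le e^x-1$ and $m\le\max\{\ln B,2\}\le2B$. Thus $\lambda P\le6B$.

Since $C=kB-\ln(kB)\le B$, we have $\lambda P\le m-x+6B$ everywhere. Lemma 1 concludes as in Theorem 1. ∎

We do not claim that these constants are optimal.

### 4.2 The simplified model

For model (3), the feedback suggested by the formulas of [1] has an exact optimality property.

**Proposition 2.** *In (3), let $\mu(t)\in[0,(r+1)^2/r]$ be measurable with long term mean $\hat\mu>r$, and let $0<y(0)\le1/r$. The feedback $u=ry$ is admissible and satisfies*

$$
\liminf_{t\to\infty}\frac{Y_t}t\ge\big(\sqrt{\hat\mu}-\sqrt r\big)^2,
\qquad
\liminf_{t\to\infty}\frac{Y_t}{V_t}\ge1-\sqrt{r/\hat\mu}.
$$

*No controller guarantees a larger productivity for all such signals of mean $\hat\mu$.*

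*Proof.* The interval $(0,1/r]$ is invariant, so $u\le1$. Let $s_t^2$ be the mean of $y^2$ on $[0,t]$, so that $Y_t=rts_t^2$. We have

$$
\frac d{dt}(y+\ln y)=\mu-r(1+y)^2,
$$

and $y+\ln y$ is bounded above. By the Cauchy–Schwarz inequality, $(1+s_t)^2\ge\hat\mu/r-o(1)$ as $t\to\infty$. This proves the first bound.

Apply Lemma 1 with $\rho=r$, $m(x)=x(1+x)$, $\sigma=1/m$ and $P(x)=x^2$. Condition (8) reduces to $(x-y)^2\ge0$, and $\lambda P=x+x^2$. Hence $V_t\le rt(s_t+s_t^2)+O(1)$, which gives the second bound.

Under constant light $\hat\mu$, the net growth rate never exceeds $(\sqrt{\hat\mu}-\sqrt r)^2$. This proves the last statement. ∎

In this model, constant light is thus the least productive weather of a given mean. Gavish and Katriel [15] found a related benefit of known periodic variation in a linear clearing model.

### 4.3 Numerical values

The constant $C$ of (4) grows slowly with the peak light.

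| $\Lambda$ | $B$ | $k$ | $C$ |
|---|---|---|---|
| $\to0$ | 1 | 1 | 1 |
| 1 | 1.44 | 0.828 | 1.02 |
| 10 | 4.17 | 0.450 | 1.25 |
| 75 | 17.3 | 0.175 | 1.92 |

For *Isochrysis galbana*, [2] uses $\nu=1.7$, $\rho=0.07$ and $D_{\max}=2$ per day, with $a=0.5\ \mathrm{m^2/gC}$ and $\Lambda=75$. The feedback (7) is admissible. By Theorem 1, it loses less than $0.27\ \mathrm{gC\,m^{-2}\,day^{-1}}$ in the long term, under any weather with this peak.

The optimal productivity computed in [2] for twelve hours of light per day is $6.33\ \mathrm{gC\,m^{-2}\,day^{-1}}$. On that signal, the feedback is therefore guaranteed more than 95% of the optimum, without being told the time of day.

## 5 Conclusions

In the light-limited model of [1], complete knowledge of future sunlight is worth at most $C\rho/a$ per unit area and time. This is the respiration of a layer of culture $C$ optical depths thick. A fixed biomass feedback achieves this guarantee. As respiration becomes weak, it is minimax optimal among all controllers whose forecasts are short compared with $1/\rho$.

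The upper bound holds for all parameter values. The matching lower bound is asymptotic and uses long spells of darkness, so the unavoidable loss in a given real climate may be smaller. The value of $R(\rho,\tau)$ for $\rho\tau$ of order one remains open.

The model also omits nutrient limitation, photoacclimation and the control of temperature. For the parameters of Section 4.3, any large gain of forecast-based operation over the feedback (7) must come from effects outside the model, such as the thermal management studied in [6].
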